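# An Exact and Minimax Optimal Conditional Independence Test for Max-Linear Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery for max-linear Bayesian networks (MLBNs) has so far relied on an oracle, because these models have had no counterpart of the partial correlation test. We supply one. We show that $X_i\perp\!\!\!\perp X_j\mid X_K$ holds in an MLBN exactly when $|K|+1$ nonnegative coefficients of Kendall type vanish. This leads to a test whose level is guaranteed at every sample size, for every graph, all weights and unknown innovation densities. The test reads only the variables in the statement, so all other nodes may be hidden. On $n$ nodes it detects dependence of size $\varepsilon$ in total variation from $O\big((|K|+1)^2\min\{n^{2/3}\varepsilon^{-4/3},\,n^{3/4}\varepsilon^{-1}\}\big)$ observations, with no smoothness assumption. For every fixed $|K|\ge3$ we prove a matching lower bound. As an application, the skeleton and unshielded colliders sought by the `PCstar` algorithm can be recovered by testing on finite data.

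## 1. Introduction

Max-linear Bayesian networks are structural equation models for the spread of extreme events, introduced by Gissibl and Klüppelberg [10]. Given a directed acyclic graph (DAG) $\mathcal G$ on $n$ nodes with positive edge weights $C=(c_{uv})$, the random vector $X$ satisfies
$$X_v=\bigvee_{u\in\operatorname{pa}(v)}c_{uv}X_u\vee Z_v, \tag{1.1}$$
where $\vee=\max$ and the innovations $Z_v$ are independent and positive. Throughout, **each innovation has a Lebesgue density that is positive on some half-line $(z_0,\infty)$**. The densities are otherwise arbitrary and unknown.

Conditional independence (CI) in these models was described by Améndola, Klüppelberg, Lauritzen and Tran [2]. Building on this, Améndola, Hollering and Nowell [1] designed the discovery algorithm `PCstar`, which takes a CI oracle as input. They identify the absence of a CI test as the main obstacle to using it. In the Gaussian case one tests a rank condition on the covariance matrix, and nothing similar was available for MLBNs.

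General methods do not fill this gap. Shah and Peters [13] proved that, with continuous conditioning variables, no test valid for all distributions has nontrivial power. Minimax optimal tests are known for discrete laws [5] and under smoothness assumptions [12], but MLBNs are continuous and have singular components. When every node is observed, the weights can be estimated consistently from minima of ratios [11]. Reading CI statements off this estimate gives no bound on the error of the first kind that is uniform over networks.

In this paper we construct a test, called `CIstar`, and determine the sample complexity of the problem. Fix distinct nodes $i,j$ and a set $K$ of other nodes, and put $\kappa=|K|+1$. A test sees $N$ independent copies of $(X_i,X_j,X_K)$. We call $X$ *$\varepsilon$-far* if the law of this vector has total variation distance at least $\varepsilon$ from every law satisfying $X_i\perp\!\!\!\perp X_j\mid X_K$. Let
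$$R(n,\varepsilon)=\min\Big\{\frac{n^{2/3}}{\varepsilon^{4/3}},\ \frac{n^{3/4}}{\varepsilon}\Big\}.$$

**Theorem 1.1.** *The test* `CIstar` *takes only the data and a level $\alpha\in(0,1)$ as input. There are absolute constants $C_1,c_1>0$ for which the following hold.*

1. *For every $N$ and every MLBN with $X_i\perp\!\!\!\perp X_j\mid X_K$, the test rejects with probability at most $\alpha$.*
2. *For every $\varepsilon$-far MLBN on at most $n$ nodes, it rejects with probability at least $0.9$ once $N\ge C_1\kappa^2\log(2/\alpha)\,R(n,\varepsilon)$.*
3. *Let $n\ge C_1$, $\varepsilon\le c_1$ and $3\le|K|\le n/2$. Any test that has level $1/3$ over the MLBNs on $n$ nodes, and power $2/3$ against those that are $\varepsilon$-far, needs $N\ge c_1R(n,\varepsilon)$.*

Thus the sample complexity is $\Theta(R(n,\varepsilon))$ for each fixed $|K|\ge3$. Its exponents do not deteriorate as $K$ grows.

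The main idea is that the coordinatewise maximum of two observations again solves (1.1). Given this maximum, fair coins decide which observation supplied each innovation, and these coins yield exact sign tests.

Several ingredients come from earlier work. Dombry, Ribatet and Stoev [9] showed that Kendall's tau of a max-stable pair is the probability that both coordinates come from the same event; our coefficients are conditional analogues of this identity. We use the conditional distributions of Wang and Stoev [14], and the minima and atoms of ratios from [11]. Comparing neighbors in a sorted sample is familiar from Chatterjee's coefficient [7]. The lower bound adapts the use of heavy and light elements in closeness testing [3, 6].

Section 2 collects background. Section 3 characterizes CI by the vanishing of our coefficients. Section 4 introduces `CIstar` and proves parts 1 and 2 of Theorem 1.1, and Section 5 proves part 3. Section 6 treats causal discovery and measurement error.

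## 2. Preliminaries

### 2.1. Sources and concurrence

Let $a_{sv}=c^*_{sv}$ be the largest product of weights along a directed path from $s$ to $v$. We set $a_{vv}=1$, and $a_{sv}=0$ if there is no path. Write $a_s$ for the row $(a_{sv})_v$. By [10],
$$X_v=\max_s a_{sv}Z_s,\qquad a_{su}a_{uv}\le a_{sv},\qquad X_v\ge a_{uv}X_u. \tag{2.1}$$
Almost surely each maximum is attained by a unique $s$, the *source* of $v$. A *realization* is a vector $x$ together with positive innovations that produce it with unique sources. We write $u\sim v$, and call $u,v$ *concurrent*, if they have the same source. In that case $x_u/x_v$ takes one of at most $n$ values.

The ratio of two distinct innovations has no atoms. This gives the following fact from [11].

**Lemma 2.1.** *For fixed $r>0$, almost surely $X_u=rX_v$ implies $u\sim v$. Hence, almost surely, if two independent observations have the same ratio $x_u/x_v$, then $u\sim v$ in both.*

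### 2.2. Conditional distributions

For a value $x$ of $X_K$, put $\bar z_s=\min_{k\in K}x_k/a_{sk}\in(0,\infty]$.

**Theorem 2.2** ([14, Theorems 1 and 2]). *For almost every $x$ there is a partition of $K$ into blocks $B$ for which the law of $Z$ given $X_K=x$ has the following form. There are mutually independent random nodes $s_B$, with disjoint ranges, and variables $Z_s^\circ$, distributed as $Z_s$ given $Z_s<\bar z_s$. One has $Z_s=\bar z_s$ if $s$ is one of the $s_B$, and $Z_s=Z_s^\circ$ otherwise. The node $s_B$ is the source of every node in $B$.*

### 2.3. Distance to conditional independence

Let $P$ be the law of $(X_i,X_j,X_K)$. Let $\Delta$ be the infimum of $\mathrm{TV}(P,Q)$ over all laws $Q$ satisfying the CI statement. Write $P_x$ for the law of $(X_i,X_j)$ given $X_K=x$, and $P_x^\otimes$ for the product of its marginals.

For any such $Q$, the triangle inequality gives $\mathbb E\,\mathrm{TV}(P_{X_K},Q_{X_K})\le2\,\mathrm{TV}(P,Q)$. Since $Q_x$ is a product, it also gives $\mathrm{TV}(P_x,P_x^\otimes)\le3\,\mathrm{TV}(P_x,Q_x)$. Therefore
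$$\mathbb E\,\mathrm{TV}(P_{X_K},P^\otimes_{X_K})\le6\Delta. \tag{2.2}$$
In particular, $\Delta=0$ if and only if the statement holds.

We write $A\gtrsim B$ if $A/B$ is at least a positive absolute constant. We write $A\gg B$ if that constant is taken sufficiently large.

## 3. A partial Kendall's tau for MLBNs

### 3.1. Forks, colliders and their witnesses

Put $\varphi_v(x)=\max_{k\in K\setminus v}a_{kv}x_k$, where an empty maximum is $0$.

**Definition 3.1.** A *fork* is a node $s$ with $a_{si}>\varphi_i(a_s)$ and $a_{sj}>\varphi_j(a_s)$. A *tight collider* at $\ell\in K$ consists of positive multiples $f,g$ of two rows $a_s,a_t$ such that
$$f_i>\varphi_i(f\vee g),\qquad g_j>\varphi_j(f\vee g),\qquad f_\ell=g_\ell>\varphi_\ell(f\vee g).$$

These inequalities force $s,t\notin K$. To look for such structures in data we need only upper bounds on the weights.

**Definition 3.2.** An *upper estimate* is an array $b_{kv}\ge a_{kv}$, indexed by $k\in K$ and $v\in K\cup\{i,j\}$, with $b_{kk}=1$. Its *floors* are $\psi_v(x)=\max_{k\in K}b_{kv}x_k$. A vector $x$ is *high* if $x_i>\psi_i(x)$ and $x_j>\psi_j(x)$.

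Fix $\ell\in K$. Call $x$ *regular* if $\psi_\ell(x)=x_\ell$, and put
$$D(x)=\{k\in K:b_{k\ell}x_k=x_\ell\},\qquad \xi(x)=\frac{\psi_i(x)}{x_\ell},\qquad \eta(x)=\frac{\psi_j(x)}{x_\ell}.$$
An ordered pair $(x,y)$ is *$\ell$-crossing* if both vectors are regular, $D(x)=D(y)$, and
$$x_i/x_\ell>\xi(x)\vee\xi(y),\qquad y_j/y_\ell>\eta(x)\vee\eta(y).$$

A *witness* is either a high realization with $i\sim j$, or an $\ell$-crossing pair of realizations $(x,y)$ with $i\sim\ell$ in $x$ and $j\sim\ell$ in $y$.

**Lemma 3.3.** *For any upper estimate, a witness of the first kind yields a fork, and a witness of the second kind yields a tight collider.*

*Proof.* In the first case the common source $s$ satisfies $a_{si}z_s=x_i>\psi_i(x)\ge z_s\varphi_i(a_s)$, and likewise for $j$.

In the second case, rescale so that $x_\ell=y_\ell=1$. Let $s,t$ be the sources of $\ell$ in $x,y$, and put $f=a_s/a_{s\ell}\le x$ and $g=a_t/a_{t\ell}\le y$. Then $f_i=x_i>\varphi_i(f\vee g)$ and $g_j=y_j>\varphi_j(f\vee g)$.

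Let $T=\{k\in K:f_ka_{k\ell}=1\}$, which contains $\ell$. For $k\in T$ we have $1=f_ka_{k\ell}\le x_kb_{k\ell}\le1$. So $b_{k\ell}=a_{k\ell}$ and $k\in D(x)=D(y)$, that is, $y_ka_{k\ell}=y_\ell$. By (2.1) the source of $k$ in $y$ is then also the source of $\ell$, and hence $g_ka_{k\ell}=1$. By symmetry, $T=\{k\in K:g_ka_{k\ell}=1\}$.

Choose $\ell'\in T$ with no proper ancestor in $T$. Then $f_{\ell'}=g_{\ell'}>0$. If $f_ka_{k\ell'}=f_{\ell'}$ for some $k\in K\setminus\ell'$, then (2.1) makes $k$ an ancestor of $\ell'$ lying in $T$, which is impossible. The same applies to $g$. Thus $f,g$ form a tight collider at $\ell'$. ∎

**Lemma 3.4.** *If there is a fork or a tight collider, then $X_i\not\perp\!\!\!\perp X_j\mid X_K$. Moreover, for $b=a$, independent observations give with positive probability either a witness of the first kind or a witness of the second kind with $D=\{\ell\}$.*

*Proof.* Every nonempty open cone of positive innovation vectors has positive probability, by our assumption on the densities.

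Suppose $s$ is a fork. Put $z_s=1$, put $z_k=(1+\delta)a_{sk}+\delta$ for $k\in K$, and put $z_u=\delta$ otherwise. Then $x_k=a_{sk}+O(\delta)$ for $k\in K$. For small $\delta>0$ there is therefore an open cone $E$ around $z$ on which $X$ is high and $s$ is the source of $i$ and $j$ but of no node of $K$.

On $E$ the ratio $X_i/X_j$ is a constant $r$, the vector $X_K$ is a function of $(Z_u)_{u\ne s}$, and $X_j=a_{sj}Z_s$. So almost surely on $E$, the value $X_j$ is not an atom of its conditional law given $X_K$. But for independent variables $Y,Y'$, the event that $Y=rY'$ and $Y'$ is not an atom of its law is null. Hence CI fails.

Now suppose there is no fork, and take a tight collider with $f_\ell=g_\ell=1$. As neither $s$ nor $t$ is a fork, we have $s\neq t$, $g_i\le\varphi_i(g)<f_i$ and $f_j\le\varphi_j(f)<g_j$. Put
$$z_s=1/a_{s\ell},\qquad z_t=1/a_{t\ell},\qquad z_k=(1+\delta)(f_k\vee g_k)+\delta\quad(k\in K\setminus\ell),$$
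and put $z_u=\delta$ otherwise. Then $x_K=(f\vee g)_K+O(\delta)$.

Take $\delta$ small, and take a small box around $z$ in which $a_{s\ell}Z_s$ and $a_{t\ell}Z_t$ range over the same interval. On this box $X_{K\setminus\ell}$ is a function of the other innovations, and
$$X_i=a_{si}Z_s,\qquad X_j=a_{tj}Z_t,\qquad X_\ell=a_{s\ell}Z_s\vee a_{t\ell}Z_t>\varphi_\ell(X),$$
$$f_iX_\ell>\varphi_i(X),\qquad g_jX_\ell>\varphi_j(X). \tag{3.1}$$
Dilate the box until all densities are positive on it. The events $E_1=\{X_i=f_iX_\ell\}$ and $E_2=\{X_j=g_jX_\ell\}$ split it into two halves. One realization from each half gives a witness with $D=\{\ell\}$.

The laws of $X_K$ on the two halves are mutually absolutely continuous. So, with positive probability, (3.1) holds and both $\mathbb P(E_1\mid X_K)$ and $\mathbb P(E_2\mid X_K)$ are positive. Under CI, the events $E_1$, $E_2$ and (3.1) would then occur together with positive probability. By Lemma 2.1 this gives a high realization with $i\sim\ell\sim j$. Lemma 3.3 then gives a fork, a contradiction. ∎

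### 3.2. A quantitative converse

For an upper estimate $b$ and $\ell\in K$, let
$$p_\ell=\mathbb P\big(i\sim\ell,\ X_i>\psi_i(X)\mid X_K\big),\qquad q_\ell=\mathbb P\big(j\sim\ell,\ X_j>\psi_j(X)\mid X_K\big).$$

**Lemma 3.5.** *For every upper estimate,*
$$\Delta\le\sum_{v\in\{i,j\}}\mathbb P\big(X_v<\psi_v(X)\big)+2\,\mathbb P(X\text{ high},\ i\sim j)+\sum_{\ell\in K}\mathbb E\min(p_\ell,q_\ell).$$

*Proof.* Condition on $X_K=x$. We turn $(X_i,X_j)$ into an independent pair in three steps, whose total variation costs average to the three terms.

First, replace $X_v$, for $v\in\{i,j\}$, by $X_v\vee\psi_v(x)$. In the notation of Theorem 2.2 this equals
$$\psi_v(x)\ \vee\ \max_B a_{s_Bv}\bar z_{s_B}\ \vee\ \max_s a_{sv}Z_s^\circ. \tag{3.2}$$

Second, for one $s$ at a time, replace $Z=Z_s^\circ$ in the $j$-coordinate by an independent copy $Z'$. Let $A,A'$ be the current maxima of all other terms in the two coordinates. For measurable $F$ with values in $[0,1]$, put $H(z,z')=F(A\vee a_{si}z,\ A'\vee a_{sj}z')$. The expectation of $F$ changes by
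$$\tfrac12\,\mathbb E\big[H(Z,Z)+H(Z',Z')-H(Z,Z')-H(Z',Z)\big].$$
The bracket has modulus at most $2$. It vanishes unless $a_{si}(Z\vee Z')>A$ and $a_{sj}(Z\vee Z')>A'$. So the cost is at most $2\,\mathbb P(a_{si}Z>A,\ a_{sj}Z>A')$.

Undoing the earlier replacements can only increase this probability, because
$$\mathbb P(Z_u^\circ<z)\,\mathbb P(Z_u^\circ<z')\le\mathbb P(Z_u^\circ<\min(z,z')).$$
Once they are undone, the event implies that $X$ is high and that $s$ is the source of both $i$ and $j$. These events are disjoint for different $s$, which gives the second term.

Third, choose a node $\ell$ in each block $B$. Delete the term of $B$ in (3.2) from the $i$-coordinate if $p_\ell\le q_\ell$, and from the $j$-coordinate otherwise. A coordinate changes only if it exceeds its floor and its source is a deleted $s_B$. Each coordinate still has its original joint law with $(s_B)_B$, so the cost is at most $\sum_\ell\min(p_\ell,q_\ell)$.

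The two coordinates are now functions of disjoint sets of independent variables. ∎

**Proposition 3.6.** *The statement $X_i\perp\!\!\!\perp X_j\mid X_K$ holds if and only if there is no fork and no tight collider. In that case no upper estimate admits a witness.*

*Proof.* Necessity is Lemma 3.4. If there is no fork and no tight collider, then there is no witness by Lemma 3.3. Apply Lemma 3.5 with $b=a$, for which every realization is regular. The first two terms vanish. If $\min(p_\ell,q_\ell)>0$ with positive probability, then two realizations with equal $K$-coordinates would form a witness. Hence $\Delta=0$. ∎

The first exact criterion for CI in a fixed MLBN is [2, Theorem 6.18], which involves a tropical eigenvalue condition. Proposition 3.6 is a form of it suited to testing. The additional condition matters even for generic weights.

**Example 3.7.** Take the edges $p\to i$, $p\to\ell$, $j\to\ell$ and $j\to k\to i$, with $K=\{k,\ell\}$. The path $i\leftarrow p\to\ell\leftarrow j$ is $C^*$-connecting in the sense of [1] for all weights. There is no fork, and only the rows of $p$ and $j$ can form a tight collider. Proposition 3.6 shows that
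$$X_i\perp\!\!\!\perp X_j\mid X_K\iff c_{pi}c_{j\ell}\le c_{p\ell}c_{jk}c_{ki}.$$
So the generic faithfulness to $C^*$-separation stated in [1, Section 2] and [4, Theorem 2.2] fails on an open set of weights. Our test concerns actual conditional independence.

### 3.3. Signs of pairwise maxima

For two independent observations $X,X'$, put $W=X\vee X'$ and $\sigma_v=\operatorname{sign}(X_v-X'_v)$. Then $W$ solves (1.1) with innovations $Z\vee Z'$.

**Lemma 3.8.** *Given $Z\vee Z'$, the product $\sigma_u\sigma_v$ equals $1$ if $u\sim v$ in $W$, and is a fair sign otherwise. This remains true if both observations are conditioned on the same event of the form $\{Z_s\le z_s\text{ for all }s\}$.*

*Proof.* If $s$ is the source of $v$ in $W$, then $\sigma_v=\operatorname{sign}(Z_s-Z'_s)$. Swapping $Z_s$ and $Z'_s$ for any set of nodes $s$ preserves both their joint law and $Z\vee Z'$. So these signs are conditionally independent and fair. ∎

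By (2.1), and by letting $Z_k$ grow, $a_{kv}$ is the essential infimum of $X_v/X_k$. Thus the choice $b=a$ is determined by the law $P$. With this choice and an independent copy $(\tilde W,\tilde\sigma)$ of $(W,\sigma)$, define
$$\tau_0=\mathbb E\big[\sigma_i\sigma_j\mathbf 1\{W\text{ high}\}\big],\qquad \tau_\ell=\mathbb E\big[\sigma_i\sigma_\ell\,\tilde\sigma_j\tilde\sigma_\ell\,\mathbf 1\{(W,\tilde W)\ \ell\text{-crossing}\}\big].$$

**Theorem 3.9.** *The coefficients $\tau_0$ and $\tau_\ell$, $\ell\in K$, are nonnegative. They all vanish if and only if $X_i\perp\!\!\!\perp X_j\mid X_K$.*

*Proof.* By Lemma 3.8 they are the probabilities that $W$, respectively $(W,\tilde W)$, is a witness. The vector $W$ is an MLBN with the same weights as $X$ and with admissible innovations. Apply Proposition 3.6 and Lemma 3.4. ∎

**Example 3.10.** For $K=\emptyset$, the coefficient $\tau_0$ is Kendall's tau. For the graph $i\to\ell\leftarrow j$ with $K=\{\ell\}$, every pair is crossing, so $\tau_\ell$ is the product of the Kendall's taus of $(X_i,X_\ell)$ and $(X_j,X_\ell)$. The coefficients thus mirror the two terms of the partial covariance $\Sigma_{ij}-\Sigma_{i\ell}\Sigma_{j\ell}/\Sigma_{\ell\ell}$. In an MLBN the two terms cannot cancel.

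## 4. The CIstar test

### 4.1. The algorithm and its level

The test looks for witnesses in two ways. Repeated ratios certify concurrence directly, and sign tests detect it on average. Signs are compared between neighbors in a sorted list to reduce noise. The data are also truncated at several scales, since taking maxima can hide dependence in the lower tail.

For $h\in\mathbb N_0^5$, put $|h|=\max_rh_r$ and $w_h=\prod_{r=1}^5\frac1{(h_r+1)(h_r+2)}$. Then $\sum_hw_h=1$.

> **Algorithm 1:** `CIstar`
>
> **Input:** $N$ observations of $(X_i,X_j,X_K)$ and a level $\alpha$. Split the data into four batches of size $m=\lfloor N/4\rfloor$, and accept if $m=0$.
>
> **Step 1 (floors).** Let $b_{kv}$ be the minimum of $x_v/x_k$ over batch 1.
>
> **Step 2 (repeated ratios).** Declare $u\sim v$ in an observation if its ratio $x_u/x_v$ also occurs in another observation. Reject if these declarations produce a witness.
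>
> **Step 3 (sign tests).** For each $\ell\in K$, let $(Y_1,\dots,Y_5)(x)=(x_i,x_j,\psi_i(x),\psi_j(x),\psi_\ell(x))$. For each $h$ with $2^{|h|}\le m$, do the following.
>
> - (a) Let $t_r=\infty$ if $h_r\le1$. Otherwise let $t_r$ be the $\lceil2^{1-h_r}m\rceil$-th smallest value of $Y_r$ in batch 2.
> - (b) Keep the observations of batch 3 with $Y_r\le t_r$ for all $r\ne2$, and pair them off in order. The maximum $W$ of each pair is an *$i$-point*, with *mark* $\sigma_i\sigma_\ell$.
> - (c) Do the same with batch 4 and all $r\ne1$. This gives *$j$-points*, with marks $\sigma_j\sigma_\ell$.
> - (d) Sort all points lexicographically by the *key* $(D(W),\xi(W),U)$. Here subsets of $K$ are ordered in a fixed way, and $U$ is an independent uniform tie-breaker.
> - (e) Consider the two matchings $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$ of the sorted list. In each, retain the couples in which an $i$-point and a $j$-point, taken in this order, are $\ell$-crossing. Suppose $M$ couples are retained and $T$ of them have equal marks. Reject if $\mathbb P(\mathrm{Bin}(M,\frac12)\ge T)\le\alpha w_h/(2\kappa)$.
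>
> **Output:** Accept if no step has rejected.

The running time is polynomial in $N$ and $\kappa$.

*Proof of Theorem 1.1, part 1.* By (2.1), $b$ is an upper estimate. By Proposition 3.6 there is no witness. Hence Step 2 almost surely does not reject, by Lemma 2.1.

Consider one test in Step 3. Condition on batches 1 and 2 and on which observations are kept. Each $Y_r$ is a max-linear function of $Z$, so the kept observations of a batch are independent and conditioned as in Lemma 3.8. Condition further on the tie-breakers and on $Z\vee Z'$ for every pair.

This determines the retained couples, and the marks are independent. No couple is a witness, so each has at least one fair mark. Thus $T$ has exactly the law $\mathrm{Bin}(M,\frac12)$. The levels of all the tests sum to at most $\alpha$. ∎

### 4.2. Locating the dependence

For the rest of this section, assume the hypotheses of part 2 with $C_1$ large. Put $\gamma=\varepsilon/(4\kappa)$ and $\Lambda=\log(2\kappa/\alpha)$. Since $R(n,\gamma)\le(4\kappa)^{4/3}R(n,\varepsilon)$, we have
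$$m\gg\kappa^2/\varepsilon,\qquad m\gg\Lambda\,R(n,\gamma). \tag{4.1}$$

A fresh ratio falls below the minimum of $m$ earlier ones with probability at most $1/(m+1)$. So $\sum_{v\in K\cup\{i,j\}}\mathbb P(X_v<\psi_v(X)\mid b)$ has mean at most $\kappa^2/m$. With probability at least $0.99$ it is at most $\varepsilon/2$. Fix such a $b$. By Lemma 3.5, either
$$\mathbb P(X\text{ high},\ i\sim j)\ge\gamma,\qquad\text{or}\qquad\mathbb E\big[\min(p_\ell,q_\ell)\mathbf 1\{X\text{ regular}\}\big]\ge\gamma\ \text{ for some }\ell. \tag{4.2}$$

In the first case, with probability $0.99$ batch 3 contains $\gg\sqrt n$ high observations with $i\sim j$. Their ratios $x_i/x_j$ take at most $n$ values. By the birthday bound, Step 2 rejects with probability at least $0.95$.

In the second case, weight the law of $X_K$ by the integrand in (4.2), and scale the result down to mass exactly $\gamma$. Draw a *context* $x_K=y_K$ from this measure. Given the context, draw $x$ conditionally on $\{i\sim\ell,\ X_i>\psi_i\}$ and $y$ conditionally on $\{j\sim\ell,\ X_j>\psi_j\}$. This defines a measure $\Omega$ of mass $\gamma$ on pairs $(x,y)$. **Both marginals of $\Omega$ are at most the law of an observation.**

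**Lemma 4.1.** *Up to a null set, the contexts fall into at most $n$ cells, which are intervals in the lexicographic order of $(D,\xi)$, with the following property. If the contexts of two draws $(x,y)$ and $(x',y')$ from $\Omega$ lie in one cell and $\eta(x)\le\eta(y')$, then $(x,y')$ is a witness.*

*Proof.* For $s$ with $a_{s\ell}>0$, put $D_s=\{k:b_{k\ell}a_{sk}=a_{s\ell}\}$. Almost surely, a regular observation in which $\ell$ has source $s$ satisfies $D(x)=D_s$. Indeed, $k\in D(x)$ implies $k\sim\ell$ by Lemma 2.1, and hence $k\in D_s$. Conversely, $k\in D_s$ implies $b_{k\ell}x_k\ge x_\ell$, and regularity gives equality.

Define the cell of a context to be the smallest pair $(D_s,a_{si}/a_{s\ell})$ strictly above $(D(x),\xi(x))$. For $\Omega$-almost every $(x,y)$, one such pair is $(D(x),x_i/x_\ell)$. So the cell has the form $(D(x),r)$ with $\xi(x)<r\le x_i/x_\ell$.

If $(x',y')$ has the same cell, then $D(y')=D(x)$ and $\xi(y')<r$. Finally, $y'_j/y'_\ell>\eta(y')\ge\eta(x)$. ∎

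### 4.3. Repeated ratios

**Lemma 4.2.** *In the second case of (4.2), if $m\gg n^{3/4}/\gamma$, then Step 2 rejects with probability at least $0.95$.*

*Proof.* Since $n$ is only an upper bound, we may assume that it exceeds a large constant. Choose an integer $\lambda\le n$ that is a large constant multiple of $n^{3/4}$, up to rounding.

Partition the probability space $\Omega/\gamma$ in three ways: by $x_i/x_\ell$, by cell, and by $y_j/y_\ell$. Using auxiliary randomness, refine each partition into at most $2n$ classes of probability at most $1/n$.

By the domination of the marginals, each observation can be regarded, with probability $\gamma$, as a prescribed component of a draw from $\Omega/\gamma$. So with probability $0.99$, batch 3 supplies four independent groups of $\lambda$ draws. We observe the first components in groups 1 and 2, and the second components in groups 3 and 4.

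Let $S$ count the quadruples $(\omega_1,\dots,\omega_4)$, with one draw from each group, such that:

- $\omega_1,\omega_2$ share a class of the first partition;
- $\omega_2,\omega_3$ share a class of the second partition, and $\eta(\omega_2)\le\eta(\omega_3)$;
- $\omega_3,\omega_4$ share a class of the third partition.

If $S>0$, then Step 2 rejects by Lemma 4.1.

With probability at least $1/2$, the classes of a draw in the first and third partitions both have probability at least $1/(8n)$. Restrict $\omega_2,\omega_3$ to such draws. Symmetry and the Cauchy–Schwarz inequality give
$$\mathbb ES\ge\lambda^4\cdot\frac1{(8n)^2}\cdot\frac12\cdot\frac{(1/2)^2}{2n}=\frac{\lambda^4}{1024\,n^3}.$$

Fix a counted quadruple and a nonempty set of positions. The expected number of counted quadruples sharing exactly these positions with it is at most $1$. To see this, expose the new positions one at a time, each next to a position already exposed. Each contributes a factor of at most $\lambda/n\le1$.

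Thus $\operatorname{Var}S\le15\,\mathbb ES$, and $\mathbb P(S=0)\le15/\mathbb ES\le0.01$. ∎

### 4.4. Sign tests

**Lemma 4.3.** *In the second case of (4.2), if $\gamma\ge n^{-1/4}$ and $m\gg\Lambda n^{2/3}\gamma^{-4/3}$, then Step 3 rejects with probability at least $0.95$.*

*Proof.* The hypotheses give $m\gg\Lambda\gamma^{-4}$, and hence
$$\frac{m^{3/2}\gamma^2}{n+m}\gg\sqrt\Lambda. \tag{4.3}$$
We exclude five events below, each of probability at most $0.01$.

*Choosing the scale.* Let $G_r$ be the distribution function of $Y_r(X)$, which is continuous. For a draw $(x,y)$ from $\Omega$, put $u_2=Y_2(y)$ and $u_r=Y_r(x)$ for $r\neq2$. Its *scale* is the vector $h$ with $2^{-h_r-1}\le G_r(u_r)<2^{-h_r}$ for all $r$.

Fix a scale whose mass $\gamma_h$ is at least $w_h\gamma$. Domination of the marginals gives $\gamma_h\le2^{-|h|}$. Since $w_h\gtrsim2^{-|h|/2}\ge\sqrt{\gamma_h}$, we obtain $\gamma_h\gtrsim\gamma^2$. Hence $m2^{-|h|}\ge m\gamma_h\gg1$, and the algorithm tries this $h$.

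By Chebyshev's inequality, outside a first exceptional event,
$$2^{-h_r}\le G_r(t_r)\le2^{2-h_r}\qquad(1\le r\le5).$$
Fix such thresholds. Then $u_r<t_r$ for all draws of scale $h$.

Let $\rho_i,\rho_j$ be the probabilities that an observation of batch 3 or 4 is kept. Both are at least $\gamma_h$, and the smaller is at most $2^{2-|h|}$. Outside a second event, the number of $v$-points lies between $m\rho_v/4$ and $m\rho_v$ for $v\in\{i,j\}$. In particular, $M\le4m2^{-|h|}$ for both matchings.

*Good points.* Write $Y_r(X)=\max_s\beta_{sr}Z_s$, and let $F_s$ be the distribution function of $Z_s$. Take a draw of scale $h$ and a kept observation $X'$ of batch 3. With $r$ ranging over $\{1,3,4,5\}$,
$$\mathbb P\big(Y_r(X')<u_r\ \forall r\big)=\prod_s\frac{\min_rF_s(u_r/\beta_{sr})}{\min_rF_s(t_r/\beta_{sr})}\ge\prod_s\prod_r\frac{F_s(u_r/\beta_{sr})}{F_s(t_r/\beta_{sr})}=\prod_r\frac{G_r(u_r)}{G_r(t_r)}\ge8^{-4}.$$
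On this event $W=x\vee X'$ is regular and has $i\sim\ell$. It agrees with $x$ in the coordinates $i,\ell$ and in $D,\xi,\eta$. The same holds for $y$ and batch 4, with $j$ in place of $i$.

By random thinning we can therefore declare each $v$-point *good*, independently and with probability $8^{-4}\gamma_h/\rho_v$, so that a good point arises in this way from a draw of $\Omega$ conditioned on scale $h$. Outside a third event there are at least $\lambda$ good points of each kind, for a fixed integer $\lambda\gtrsim m\gamma_h$.

Select the first $\lambda$ good points of each kind. Condition on which points are good and on all unselected points. The keys and $\eta$-values of the $2\lambda$ selected points are independent and identically distributed, and the law of the key has no atoms.

*Neighboring witnesses.* The unselected points and the cell boundaries cut the set of keys into at most $L=n+m+1$ intervals. Inside these we can find $L$ disjoint intervals, each of probability $\pi=1/(2L)$.

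Call one of them *successful* if it contains exactly one selected point of each kind, and the $\eta$-value of the $i$-point is at most that of the $j$-point. This has probability at least $\frac12(\lambda\pi)^2(1-\pi)^{2\lambda-2}$. Since $2\lambda\le L$, the expected number of successful intervals satisfies
$$\mu\ge\frac{\lambda^2}{16L}\gtrsim\frac{m^2w_h^2\gamma^2}{n+m}.$$
The quantity $2^{-|h|/2}w_h^{-2}\sqrt{1+\log(1/w_h)}$ is bounded uniformly in $h$. So (4.3) gives
$$\mu\gg\sqrt{m2^{-|h|}\big(\Lambda+\log(1/w_h)\big)}\ge1. \tag{4.4}$$

By the multinomial formula and $1-2\pi\le(1-\pi)^2$, two given intervals are both successful with probability at most $(1-\pi)^{-4}$ times the product of their success probabilities. The variance of the count is thus at most $\mu+O(\mu^2/L)=O(\mu)$. Outside a fourth event, at least $\mu/2$ intervals are successful.

Each successful interval contains two neighbors in the sorted list, and they form a witness by Lemma 4.1. One of the two matchings therefore retains at least $\mu/4$ witnesses.

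*Rejection.* Condition as in the proof of part 1. By Lemma 3.8, $2T-M$ is the number of retained witnesses plus a sum of at most $M$ independent fair signs. Outside a fifth event, this sum is at least $-4\sqrt M$ for both matchings. For one matching, (4.4) then gives
$$2T-M\ge\mu/4-4\sqrt M\ge\sqrt{2M\log\frac{2\kappa}{\alpha w_h}}.$$
By Hoeffding's inequality, Step 3 rejects. ∎

*Proof of Theorem 1.1, part 2.* The first case of (4.2) was settled in Section 4.2. In the second case, (4.1) supplies the hypothesis of Lemma 4.3 if $\gamma\ge n^{-1/4}$, and that of Lemma 4.2 otherwise. The rejection probability is at least $0.99\cdot0.95>0.9$. ∎

## 5. A matching lower bound

In this section we prove part 3 of Theorem 1.1. We construct two random networks, one satisfying the statement and one far from it, whose samples cannot be told apart. **All variables and weights in this section are logarithms**, so weights act by addition.

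### 5.1. The construction

Fix integers $M,B\ge1$ and numbers $0<\theta\le\frac12$ and $0<\delta\le1$. Let $K=\{\ell,k_1,k_2\}$, with edges $k_1\to i$ and $k_2\to j$ of weight $-10$. The innovations of $i,j,\ell$ are uniform on $[0,1]$, and those of $k_1,k_2$ are uniform on $[2,3]$.

All other nodes are hidden roots, called *shocks*. Each has an edge to $\ell$, whose weight is its *position*. There are three types:

- an *$i$-shock* also has edges of weight $0$ to $i$ and $k_2$;
- a *$j$-shock* also has edges of weight $0$ to $j$ and $k_1$;
- a *neutral shock* has no other edge.

The innovation of a shock is the largest point of a Poisson process with a prescribed total intensity. The *heights* of the points are uniform on $[0,1]$ for $i$- and $j$-shocks, and uniform on $[-\frac12,\frac32]$ for neutral shocks. If there is no point, the innovation is uniform on an interval so far to the left that it affects no observed variable. Note that $X_{k_1}$ and $X_{k_2}$ always equal their own innovations and never determine $X_i$ or $X_j$.

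Positions lie in $M$ *slots* $[2wL,2wL+L)$, $1\le w\le M$, where $L$ is large. Independently for each slot, draw $H\ge1$ with $\mathbb P(H=h)=2^{-h}$. For each $v\in\{i,j\}$, create in this slot:

- $H$ *heavy sites*, each consisting of a $v$-shock and a neutral shock at one common position, both of intensity $(1-\theta)\delta/(4HM)$;
- $B$ *light* $v$-shocks, numbered $1,\dots,B$, each of intensity $\theta\delta/(2BM)$.

Each slot has total intensity $\delta/M$, and its total intensity of each type is not random. The two light shocks with the same number are *partners*.

Under the prior $\pi_0$, all heavy sites and light shocks have independent uniform positions in their slot. The prior $\pi_1$ differs in one respect. Each light $j$-shock is placed at its partner's position plus an independent offset, uniform on $[-\frac12,\frac12]$, modulo $L$.

We let $L\to\infty$ with everything else fixed. With probability tending to one, no position is within $10$ of the boundary of its slot, and unrelated positions are more than $10$ apart. Call such networks *separated*. In particular, at a cost of $o(1)$ in total variation, we may record $X_\ell$ by its slot and its value modulo $L$.

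To meet the standing assumption, mix each innovation law with an everywhere positive density, giving it an arbitrarily small weight. This changes $\Delta$ and the law of the sample arbitrarily little. It does not change forks or tight colliders, and we suppress it below.

**Lemma 5.1.** *A separated network from $\pi_0$ satisfies $X_i\perp\!\!\!\perp X_j\mid X_K$. A separated network from $\pi_1$ has $\Delta\ge c_0\delta\theta$, where $c_0>0$ is an absolute constant.*

*Proof.* The inequality $a_{si}>\varphi_i(a_s)$ holds only for $s=i$ and for the $i$-shocks, and symmetrically for $j$. So there is no fork, and a tight collider must consist of an $i$-shock and a $j$-shock meeting at $\ell$. If their positions are $\lambda,\lambda'$, the first two inequalities for a tight collider say that $|\lambda-\lambda'|<10$. This is excluded under $\pi_0$, and Proposition 3.6 applies.

Under $\pi_1$, take partners at positions $\lambda,\lambda'$, and consider the interval $\max(\lambda,\lambda')+[\frac14,\frac12]$. The total intensity of all shocks is at most $1$. So $X_\ell$ lies in one of these $MB$ intervals with probability at least $\delta\theta/(4e)$.

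Given such a value $x_\ell$, each partner is the source of $\ell$ with probability $\frac12$, and its height is at least $\frac14$. With probability at least $1/e$ there is no other Poisson point. Hence each of the events $X_i=x_\ell-\lambda$ and $X_j=x_\ell-\lambda'$ has conditional probability at least $1/(8e)$. Their intersection is null, because given the source of $\ell$, one of $X_i,X_j$ has no atoms. Now (2.2) gives $6\Delta\ge\frac{\delta\theta}{4e}(8e)^{-2}$. ∎

### 5.2. Indistinguishability

**Lemma 5.2.** *There is an absolute constant $c_2>0$ with the following property. If $M\theta^4\le B^2$ and $N\delta\le c_2M$, then for large $L$ the laws of the sample under $\pi_0$ and $\pi_1$ are within $0.05$ in total variation.*

*Proof.* The joint law of the slots, types and heights of the Poisson points does not depend on the network. The *top slot* of an observation is the highest slot containing a point. The probability that some observation has two or more points in its top slot is at most $NM(\delta/M)^2\le c_2$. Discard this event and reveal all top slots. Observations with no point carry no information about the network.

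An observation with top slot $w$ now arises as follows. It picks a shock of that slot in proportion to intensity, and a height $U$. It independently draws *noise* $(N_i,N_j)$ from the lower slots and from the innovations of $i,j$. Then $X_\ell$ is the position of the shock plus $U$. For $v\in\{i,j\}$, we have $X_v=N_v\vee U$ if the shock is a $v$-shock, and $X_v=N_v$ otherwise.

The variables $N_i,N_j$ are independent, and their laws do not depend on the network. So under either prior, the groups of observations belonging to different top slots are independent.

Fix a slot with $m\ge1$ observations, and let $P_0,P_1$ be their joint laws under the two priors. The law of $H$ and of the picks is the same under both. Let $\mathcal A$ be the event that both partners of some pair are picked. Let $\mathcal B\subset\mathcal A$ be the event that both partners of some pair are picked at least twice. Then
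$$\mathbb P(\mathcal A)\le m^2\theta^2/B,\qquad\mathbb P(\mathcal B)\le m^4\theta^4/B^3.$$
The complement of $\mathcal A$ contributes the same measure $Q$ to $P_0$ and $P_1$.

*Claim. Given $H$ and any picks outside $\mathcal B$, the law of the observations under either prior is at most $(64m)^mQ$.*

To prove this, group the observations into clusters. A cluster consists of those that picked the same heavy site, the same light shock (under $\pi_0$), or the same pair of partners (under $\pi_1$). Clusters are independent and have uniform positions. Every cluster has the law of a cluster from a heavy site, with one exception. Under $\pi_1$, a cluster may contain observations of one light shock together with a single observation of its partner.

Suppose the partner is a $j$-shock; the other case is symmetric. Measure $X_\ell$ for this single observation relative to the position of the $i$-shock. Given $U$ and the noise, it has density at most $1$ on $[-\frac12,\frac32]$. This is twice the density of a neutral height.

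Moreover, $N_j$ has distribution function $zG(z)$ on $[0,1]$, with $G$ smooth and nondecreasing. So $N_j\vee U$ has distribution function $z^2G(z)$, and its density is at most twice that of $N_j$. The law of this observation is therefore at most $4$ times that of an observation of a neutral shock.

Consequently the conditional law is at most $4^m$ times the law given a configuration that uses only heavy sites. This configuration can be realized with $H=m$ and specified picks. These lie outside $\mathcal A$ and have probability
$$2^{-m}\Big(\frac{1-\theta}{4m}\Big)^m\ge(16m)^{-m}.$$
The claim follows.

For $\iota\in\{0,1\}$, write $P_\iota=Q+A_\iota+A'_\iota$, where the last two measures come from $\mathcal A\setminus\mathcal B$ and from $\mathcal B$. By the claim, $A_\iota\le\mathbb P(\mathcal A)(64m)^mQ$. Let $\mathsf h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ be the squared Hellinger distance. Using $(\sqrt{q+a}-\sqrt q)^2\le\min\{a,\,a^2/(4q)\}$, we get
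$$\mathsf h^2(Q+A_\iota,Q)\le\tfrac14(64m)^m\,\mathbb P(\mathcal A)^2,\qquad\mathsf h^2(P_\iota,Q+A_\iota)\le\mathbb P(\mathcal B).$$
The triangle inequality gives $\mathsf h^2(P_0,P_1)\le10\,m^4(64m)^m\theta^4/B^2$.

A slot receives $m$ observations with probability at most $(N\delta/M)^m/m!\le(ec_2/m)^m$. Squared Hellinger distance is subadditive over independent groups. So its expected value for the whole sample is at most
$$\frac{M\theta^4}{B^2}\sum_{m\ge1}10\,m^4(64ec_2)^m\le10^{-4}$$
for small $c_2$. Since $\mathrm{TV}\le\mathsf h$, the total variation distance is at most $0.01+c_2+o(1)$. ∎

*Proof of Theorem 1.1, part 3.* Put $n'=\lfloor n/3000\rfloor$ and $\varepsilon'=\varepsilon/c_0$. We may assume that $n'\ge16$ and $\varepsilon'\le\frac12$. Choose the parameters as follows.

- If $\varepsilon'\ge n'^{-1/4}$, take $\delta=1$, $\theta=\varepsilon'$, $M=\lfloor(n'/2)^{2/3}\theta^{-4/3}\rfloor$ and $B=\lfloor n'/M\rfloor$.
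- Otherwise take $\theta=n'^{-1/4}$, $\delta=\varepsilon'/\theta$, $M=n'$ and $B=1$.

In both cases $MB\le n'$, $M\theta^4\le B^2$, $c_0\delta\theta=\varepsilon$ and $M/\delta\gtrsim R(n,\varepsilon)$.

The expected number of nodes is $5+M(8+2B)\le15n'$. So with probability at least $0.99$ there are at most $n/2$ nodes. Add isolated nodes to bring $K$ and the network to their required sizes. This affects neither lemma.

By Lemma 5.1, a test as in the theorem has rejection probabilities under the two priors that differ by more than $0.3$ for large $L$. By Lemma 5.2, this requires $N>c_2M/\delta$. ∎

## 6. Causal discovery and outlook

Let $\mathcal G^{tr}_C$ be the weighted transitive reduction, which keeps an edge exactly when it is the unique path of maximal weight between its endpoints. It has the same matrix $(a_{sv})$ as $\mathcal G$ [10]. The first two steps of `PCstar` recover its skeleton and unshielded colliders from an oracle [1]. We can now do so from data.

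**Corollary 6.1.** *Suppose all $n$ nodes are observed and $\mathcal G^{tr}_C$ has in-degrees at most $d$, where $d\ge1$. Consider the statements with $|K|\le2d$ in which, in $\mathcal G^{tr}_C$, either $i,j$ are adjacent or $K$ contains a common child of $i,j$. Let $\varepsilon$ be the least value of $\Delta$ among them. Then $\varepsilon>0$. Moreover, the skeleton and unshielded colliders of $\mathcal G^{tr}_C$ can be recovered by* `CIstar` *tests, with probability $1-\beta$, from*
$$O\big(d^2(d\log n+\log(1/\beta))\,R(n,\varepsilon)\big)$$
*observations.*

*Proof.* An edge $u\to v$ of $\mathcal G_C^{tr}$ satisfies $a_{uv}>a_{uk}a_{kv}$ for all $k\ne u,v$. Hence, if $i\to j$ is an edge, then $i$ is a fork for every $K$.

If $i\to\ell\leftarrow j$ with $\ell\in K$, put $f=a_i/a_{i\ell}$ and $g=a_j/a_{j\ell}$. Then $\varphi_i(f\vee g)\le a_{ji}/a_{j\ell}<1/a_{i\ell}=f_i$, and symmetrically for $j$. Also $\varphi_\ell(f\vee g)<1$. So $f,g$ form a tight collider, and $\varepsilon>0$ by Lemma 3.4.

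If $i,j$ are nonadjacent, the Markov property makes them independent given $\operatorname{pa}(i)\cup\operatorname{pa}(j)$, with parents taken in $\mathcal G_C^{tr}$. This set contains the middle node of every unshielded non-collider between them.

Decide each of the at most $n^{2d+2}$ statements with $|K|\le2d$ by a majority vote of `CIstar`, with $\alpha=0.1$, over $O(d\log n+\log(1/\beta))$ independent batches. With probability $1-\beta$, every statement that is true or $\varepsilon$-far is decided correctly. Delete $i-j$ if some $K$ is accepted. Orient an unshielded triple $i-k-j$ as a collider if no accepted $K$ contains $k$. ∎

Step 2 of `CIstar` depends on exact ties, but the coefficients of Theorem 3.9 tolerate small measurement errors.

**Proposition 6.2.** *Suppose every entry is recorded with a multiplicative error in $[e^{-\rho},e^\rho]$, where $\rho>0$ is known. The observations, together with their errors, are independent; the errors are otherwise arbitrary. There is a test of $X_i\perp\!\!\!\perp X_j\mid X_K$ that has level $\alpha$ for all $N$ and $\rho$. For every MLBN violating the statement and all sufficiently small $\rho$, its power tends to $1$ as $N\to\infty$.*

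*Proof.* For $k\ne v$, let $b_{kv}$ be $\sqrt\rho$ plus $e^{2\rho}$ times the least recorded ratio $x_v/x_k$ in the first half of the data. Then $b_{kv}\ge a_{kv}+\sqrt\rho$. For a fixed network and $\rho\le1$, also $b_{kv}\le a_{kv}+O(\sqrt\rho)$ with probability tending to $1$.

Let $\Phi$ be the sum of the integrands defining $\tau_0$ and the $\tau_\ell$, computed with $b$ and with crossings restricted to $D=\{\ell\}$. It is a function of four observations, and $|\Phi|\le\kappa$. Under the null hypothesis it has mean $0$ given $b$, by Proposition 3.6 and Lemma 3.8.

Split the second half of the data into $N'$ quadruples. For each, take the infimum of $\Phi$ over all true values compatible with the record. Reject if the average exceeds $\kappa\sqrt{2\log(1/\alpha)/N'}$. The infimum is at most the true value, so the level follows from Hoeffding's inequality.

The function $\Phi$ is determined by signs, which are almost surely nonzero, and by strict inequalities stating that a product of ratios of the data exceeds some $b_{kv}$. Errors change such a product by a factor $e^{O(\rho)}$, whereas $b_{kv}-a_{kv}$ is of order $\sqrt\rho$. So as $\rho\to0$, the infimum of $\Phi$ over all these errors and all these $b$ converges almost surely to the value of $\Phi$ at $b=a$.

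Under an alternative this limit has positive mean, by Lemmas 3.4 and 3.8. Bounded convergence and the law of large numbers complete the proof. ∎

Several questions remain. The lower bound covers $|K|\ge3$ and tests that read only the variables in the statement. Smaller conditioning sets, or access to all nodes, may allow faster rates. We do not claim that the factor $\kappa^2$ is optimal, and we have no rates under measurement error. Finally, the constants have not been optimized and the test has not been implemented, so its performance on data such as the Danube river network [8] remains to be studied.
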